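# Passive quantum measure transport for wavelength-conditioned sampling, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum measure transport draws samples by sending a photon through a designed potential and recording where it lands. Its high-dimensional version rewrites the potential for each conditional distribution. Here we show that one fixed potential is enough if the wavelength carries the conditioning variable, and we prove limits on this approach. We use the scalar paraxial model on a periodic box with a wavelength-independent refractive index. A single smooth potential, of any prescribed length and unrestricted strength, approximates any continuous family of target distributions uniformly over a band of wavelengths. Exact transport can fail: for a fixed smooth input, an output that is a strictly positive mixture of finitely many fixed, linearly independent densities has real-analytic weights. In one transverse dimension we also prove a sum rule valid for potentials of any strength. It shows that the least $\iint V^2$ needed to concentrate three quarters of the photons of every wavelength in a set of small length $\ell$ is of order $1/\ell$. The lower bound does not depend on the length of the device.

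---

Savinson et al.¹ introduced quantum measure transport (QMT), in which Schrödinger evolution moves a probability density and a position measurement samples it. They proved that, on a periodic box, a suitable potential reaches every smooth positive density exactly and approximates every other law. To sample many variables, they draw each coordinate conditionally on the earlier ones. This requires a reconfigurable optical block and a digital computation of a new potential after every detection.

A fixed block already acts differently on different wavelengths. Prescribing these actions is a problem of ensemble control, in which one control must steer a continuum of systems. Approximate ensemble controllability is known for spins²˒³, as are obstructions to exact control³. Results for infinite-dimensional systems steer selected populations or eigenstates⁴˒⁵. In optics, numerically trained diffractive networks implement different transformations at finitely many wavelengths⁶. Causality and delay arguments limit the bandwidth of matching networks⁷, absorbers⁸ and metalenses⁹. To our knowledge, these results neither give arbitrary wavefunctions over a continuous band nor determine the potential strength needed for broadband transport.

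Here we show that a single potential can approximate a whole continuum of conditional distributions. We then show that the exact controllability theorem of ref. 1 does not extend to this setting. Finally, we determine the sharp order of the cost of spatial resolution in one dimension. The Supplementary Notes contain all formal statements and proofs.

## Principles of passive transport

Let $\lambda=1/(k_0n_{\rm ref})$ be the reduced wavelength, where $k_0$ is the vacuum wavenumber and $n_{\rm ref}$ the reference index. For an index profile $n$, put $V=-(n^2-n_{\rm ref}^2)/(2n_{\rm ref}^2)$. With $t$ denoting propagation distance, the paraxial equation of ref. 1 becomes

$$
i\partial_t\psi=-\frac{\lambda}{2}\Delta\psi+\frac1\lambda V(x,t)\psi,\qquad 0\le t\le T. \tag{1}
$$

This is also the Schrödinger equation for unit mass with $\hbar=\lambda$. The same $V$ must serve every $\lambda$ in a band $I=[a,b]$, with $0<a<b$.

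We prove that one potential carries any continuous family of input states arbitrarily close to any continuous family of output states, up to a global phase at each wavelength (Theorem 4). The approximation is uniform on $I$.

The construction uses fine tilted gratings. As $K\to\infty$, an off-resonant grating $KB(x,t)\cos(Kx_1-\sigma K^2t/2)$ acts as though $V/\lambda$ were replaced by

$$
\frac{B(x,t)^2}{\lambda(\sigma^2-\lambda^2)}.
$$

This is the familiar Kapitza¹⁰ or AC Stark potential. Its dependence on $\lambda$ is set by the tilt $\sigma$. Superposing tilts therefore approximates any dependence on wavelength, apart from a term that is constant in space.

## High-dimensional sampling without reconfiguration

Suppose the detector has $q$ pixels. Divide the band into $q^D$ sub-bands and start in sub-band $m=1$. After a detection in pixel $y$, tune the source to sub-band $qm+y$.

For any distribution of $D$ variables, there is one fixed one-dimensional block for which $D$ such steps sample the pixelated target to any accuracy (Corollary 6). The tuning rule does not depend on the target, and all conditionals can share one input mode.

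## Limits on exact transport

At one wavelength, every smooth positive target is reachable exactly¹. Over a band this fails. Suppose a smooth, wavelength-independent input produces

$$
|\psi_\lambda(x,T)|^2=\sum_{j=1}^r w_j(\lambda)\rho_j(x)>0
$$

with linearly independent $\rho_j$. Then every weight $w_j$ is real analytic (Theorem 7). For example, a block cannot output one positive density throughout a sub-band and then cross-fade to another.

## A sum rule for bandwidth and resolution

Ref. 1 gives no lower bound on the potential required by sharp targets. We measure its strength by

$$
\mathcal E(V)=\int_0^T\!\!\int V(x,t)^2\,dx\,dt,
$$

and work in one transverse dimension, as in the triangular scheme.

Suppose that, for every $\lambda\in I$, at least three quarters of the photons land in a set of length $\ell$. The set may depend on $\lambda$. For small $\ell$ we prove

$$
\mathcal E(V)\ge\frac{ab(b-a)}{3024\,\ell}, \tag{2}
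$$

and we construct potentials with $\mathcal E(V)=O(1/\ell)$ (Theorem 11).

The lower bound does not involve $T$, and it is caused by the bandwidth. At a single wavelength and with a flat input, the cost can be made to tend to zero as $T\to\infty$ (Remark 12).

The proof follows an auxiliary Fermi sea through the block. At real wavelengths, its survival amplitude limits how much light can be scattered to high spatial frequencies. At complex wavelengths, the growth of this amplitude is limited by the energy that the sea can gain from the potential. Analyticity connects the two estimates and yields a sum rule (Theorem 10).

## Discussion and outlook

Within this model, one tunable wavelength can replace a reconfigurable potential, at a price. In one dimension, an output that alternates across $n$ sub-bands requires an amplitude of at least order $n^{1/8}$, for fixed $H^1$ input, band and device length (Corollary 13). With the tuning rule above, the worst-case amplitude therefore grows exponentially in $D$.

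We do not claim that the exponent $1/8$ is optimal, and our universality theorem gives no rate. We also leave open the cost of resolution in two transverse dimensions, and the question of which analytic families can be reached exactly.

---

# Supplementary information

## Supplementary Note 1. Setting and complex wavelengths

This note fixes notation and continues the evolution to complex $\lambda$.

We work on $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ with Lebesgue measure. Unmarked norms are $L^2$ norms, and inner products are linear in the second argument. A *potential* is a real function $V\in C^\infty(\Omega\times[0,T])$ that does not depend on $\lambda$. We write $U_\lambda(t)$ for the propagator of equation (1), and $U_\lambda=U_\lambda(T)$.

For real $\lambda$ the propagator is unitary. If $\phi$ satisfies equation (1) up to a residual $r$, Duhamel's formula gives

$$
\|U_\lambda(t)\phi(0)-\phi(t)\|\le\int_0^t\|r(s)\|\,ds. \tag{S1}
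$$

**Lemma 1 (Complex wavelengths).** *The propagator $U_\lambda(t)$, $t\ge0$, exists for $\operatorname{Im}\lambda\le0$, $\lambda\ne0$. On each Sobolev space $H^s$, it is locally bounded and strongly continuous in $\lambda$, and holomorphic for $\operatorname{Im}\lambda<0$. On $L^2$, the family $U_{\bar\lambda}^{\,*}$ has the same properties in the upper half-plane.*

*Proof.* The free multipliers $e^{-i\lambda t|k|^2/2}$ define contractions on $H^s$ with these properties. The $m$-th term of the Dyson series is an integral over a simplex of products of such contractions and $m$ factors $-iV/\lambda$. Its norm is at most $(C_sT/|\lambda|)^m/m!$, so the series converges locally uniformly.

The series for $U_{\bar\lambda}^{\,*}$ has the factors $e^{i\lambda t|k|^2/2}$ and $iV/\lambda$ in reverse order, and the same argument applies. ∎

## Supplementary Note 2. Dispersion synthesis and universal approximation

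This note shows that a potential can imitate any smooth wavelength-dependent potential. We then apply the Madelung inversion of ref. 1 with $\lambda$ as a parameter.

### 2.1 Imitating a wavelength-dependent potential

Put $r_\sigma(\lambda)=1/[\lambda(\sigma^2-\lambda^2)]$.

**Lemma 2 (Partial fractions).** *Let $W$ be real and continuous on $\Omega\times[0,T]\times I$, and let $\eta>0$. There are finitely many $\sigma_j\in(3b,4b)$, smooth real functions $B_j(x,t)$, and a smooth real function $\beta(\lambda)$ such that*

$$
\sup|W+\beta-\widetilde W|\le\eta,\qquad \widetilde W=\sum_jB_j^2\,r_{\sigma_j}.
$$

*Proof.* Suppose a signed measure $\nu$ on $I$ annihilates every $r_\sigma$ with $\sigma\in(3b,4b)$. The function $\sigma\mapsto\int r_\sigma\,d\nu$ is holomorphic for $|\sigma|>b$, so it vanishes there. Expanding at infinity gives $\int\lambda^{2m-1}d\nu=0$ for all $m\ge0$. Polynomials in $\lambda^2$ are dense in $C(I)$, so $\nu=0$. Thus the $r_\sigma$ span a dense subspace of $C(I)$.

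By the Stone–Weierstrass theorem, $W$ is within $\eta$ of a finite sum $\sum_jc_j(x,t)r_{\sigma_j}(\lambda)$ with smooth real $c_j$. Choose $C>\max_j\sup|c_j|$, and set $B_j=\sqrt{c_j+C}$ and $\beta=C\sum_jr_{\sigma_j}$. ∎

**Proposition 3 (Dispersion synthesis).** *Let $\phi_\lambda(x,t)$ and a real $W(x,t,\lambda)$ be smooth in all variables, with $\|\phi_\lambda(t)\|=1$ and*

$$
i\partial_t\phi_\lambda=-\tfrac\lambda2\Delta\phi_\lambda+W\phi_\lambda .
$$

*For every $\varepsilon>0$ there are a potential $V$ and a real function $\beta$ such that*

$$
\sup_{\lambda\in I,\ 0\le t\le T}\big\|U_\lambda(t)\phi_\lambda(0)-e^{-i\beta(\lambda)t}\phi_\lambda(t)\big\|\le\varepsilon .
$$

*Proof.* Apply Lemma 2 with $\eta=\varepsilon/(2T)$. Put $u=e^{-i\beta t}\phi_\lambda$ and $L=i\partial_t+\frac\lambda2\Delta$, so that $Lu=(W+\beta)u$. For a large integer $K$ and $j\ge1$, define

$$
K_j=10^jK,\qquad\theta_j=K_jx_1-\tfrac12\sigma_jK_j^2t,\qquad V=\sum_jK_jB_j\cos\theta_j .
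$$

All error terms below are uniform in $(x,t,\lambda)$ as $K\to\infty$.

For a phase $\theta=kx_1-\omega t$ and a smooth amplitude $h$,

$$
L(e^{i\theta}h)=e^{i\theta}\big[(\omega-\tfrac12\lambda k^2)h+i\lambda k\,\partial_1h+Lh\big]. \tag{S2}
$$

Define the first corrector by

$$
u_1=\sum_{j,\pm}\frac{B_ju\,e^{\pm i\theta_j}}{\lambda K_j(\pm\sigma_j-\lambda)}.
$$

By (S2), the leading part of $Lu_1$ is exactly $Vu/\lambda$. The non-oscillating part of $Vu_1/\lambda$ is

$$
\sum_j\frac{B_j^2u}{2\lambda^2}\Big(\frac1{\sigma_j-\lambda}-\frac1{\sigma_j+\lambda}\Big)=\widetilde Wu .
$$

Hence

$$
(L-V/\lambda)(u+u_1)=(W+\beta-\widetilde W)u+\sum_\theta e^{i\theta}h_\theta+O(K^{-1}).
$$

Here $\theta$ ranges over $\pm\theta_j$, $\pm2\theta_j$ and $\pm\theta_j\pm\theta_{j'}$ with $j>j'$. The amplitudes $h_\theta$ are smooth and independent of $K$.

We check that none of these phases is resonant. For the first two types, $2|\omega|/k^2$ equals $\sigma_j$ or $\sigma_j/2$. For the third type, it is at least $(3b-0.04b)/1.1^2$. In every case $2|\omega|/k^2\ge3b/2$ and $|k|\ge K$. Therefore

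$$
|\omega-\tfrac12\lambda k^2|\ge bK^2/4\qquad\text{for all }\lambda\in I.
$$

The second corrector

$$
u_2=-\sum_\theta \frac{e^{i\theta}h_\theta}{\omega-\frac12\lambda k^2}
$$

is thus $O(K^{-2})$. By (S2), $Lu_2$ cancels the oscillating sum up to $O(K^{-1})$. Also $Vu_2=O(K^{-1})$.

The residual of $u+u_1+u_2$ therefore has norm at most $\eta+O(K^{-1})$. Since $u_1+u_2=O(K^{-1})$, equation (S1) proves the claim for large $K$. ∎

The proposition holds at all intermediate times. One potential can therefore follow a smooth family of flow-matching density paths, as well as reach their endpoints.

### 2.2 Universal approximation

**Theorem 4 (Passive universality).** *Let $\lambda\mapsto f_\lambda$ and $\lambda\mapsto g_\lambda$ be continuous maps from $I$ to the unit sphere of $L^2(\Omega)$. For all $T,\varepsilon>0$ there are a potential $V$ and a real function $\alpha$ such that*

$$
\sup_{\lambda\in I}\|U_\lambda f_\lambda-e^{i\alpha(\lambda)}g_\lambda\|\le\varepsilon .
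$$

*Proof.* We first approximate each family, uniformly in $L^2$, by the exponential of a smooth function of $(x,\lambda)$.

The set $\{f_\lambda\}$ is compact, so averaging over the cells of a fine grid changes it uniformly little. On each cell, the average is a continuous path in $\mathbb C$. Approximate this path by a smooth one, and translate it slightly so that it avoids zero. It then has a smooth logarithm. Mollify these logarithms in $x$. They remain bounded and change only on a set of small measure. Exponentiating and normalizing gives the approximation. The same applies to $g_\lambda$.

By unitarity, we may therefore assume that

$$
f_\lambda=\sqrt{\rho_0}\,e^{iS_0},\qquad g_\lambda=\sqrt{\rho_1}\,e^{iS_1},
$$

where $\rho_i>0$ and the real phases $S_i$ are smooth in $(x,\lambda)$.

Let $p$ be the cubic polynomial in $t$ with

$$
p=\log\rho_i,\qquad\partial_tp=-\lambda\,\rho_i^{-1}\nabla\!\cdot(\rho_i\nabla S_i)
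$$

at $t=0$ for $i=0$ and at $t=T$ for $i=1$. Set $\rho=e^p/\int e^p\,dx$. At both ends, the denominator equals one and has zero time derivative.

Next solve

$$
-\lambda\nabla\!\cdot(\rho\nabla S)=\partial_t\rho .
$$

The right-hand side has zero mean. The elliptic operator is invertible on mean-zero functions and depends smoothly on $(t,\lambda)$, so there is a solution smooth in all variables. By uniqueness, $S$ agrees at the two ends with $S_0$ and $S_1$, up to functions of $\lambda$. Add a function of $\lambda$ so that $S(0)=S_0$.

Direct substitution shows that $\phi_\lambda=\sqrt\rho\,e^{iS}$ satisfies the hypothesis of Proposition 3, with

$$
W=-\partial_tS-\frac\lambda2|\nabla S|^2+\frac\lambda2\frac{\Delta\sqrt\rho}{\sqrt\rho}.
$$

That proposition completes the proof. ∎

**Corollary 5 (Conditional laws).** *Fix a continuous family of unit inputs $f_\lambda$. The output densities $|U_\lambda f_\lambda|^2$ of a single potential can approximate, uniformly on $I$:*

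*(i) any $L^1$-continuous family of probability densities, in total variation;*

*(ii) any weakly continuous family of probability measures, in the Wasserstein distance $W_2$.*

*Proof.* For (i), take $g_\lambda=\sqrt{\rho_\lambda}$. This family is continuous because $\|\sqrt\rho-\sqrt{\rho'}\|^2\le\|\rho-\rho'\|_1$. For unit vectors, $\||\psi|^2-|g|^2\|_1\le2\|\psi-e^{i\alpha}g\|$.

For (ii), convolve with the heat kernel at a small time $\tau$, as in ref. 1. This moves each measure by at most $\sqrt{2d\tau}$ in $W_2$ and produces an $L^1$-continuous family. Apply (i), noting that total variation controls $W_2^2$ on the bounded space $\Omega$. ∎

### 2.3 Sequential sampling

Let $d=1$ and $q\ge2$. Divide $\Omega$ into equal pixels labelled $0,\dots,q-1$. Divide $I$ into $q^D$ equal intervals, numbered from zero, and let $I_m$ be the middle half of interval $m$.

Start with $m_1=1$. At step $k$, use any wavelength in $I_{m_k}$, record the pixel $y_k$, and set $m_{k+1}=qm_k+y_k$.

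**Corollary 6 (One block for $D$ variables).** *Fix a continuous family of unit inputs. For every probability measure $\mu$ on $\Omega^D$ and every $\varepsilon>0$, there is a potential for which the law of $(y_1,\dots,y_D)$ is within $\varepsilon$ of the pixelated $\mu$ in total variation.*

*Proof.* The base-$q$ digits of $m_k$ are $1,y_1,\dots,y_{k-1}$. Distinct histories therefore use distinct sub-bands, and $m_k<q^D$ for $k\le D$.

On each such $I_m$, prescribe the piecewise constant density with the required conditional pixel probabilities. Choose it arbitrarily for histories of probability zero. Extend the family continuously to $I$ by linear interpolation.

Apply Corollary 5(i) with error $\varepsilon/D$, and couple the actual and ideal samplers step by step. ∎

## Supplementary Note 3. Analytic rigidity of exact transport

This note shows that the error in Corollary 5 cannot in general be removed, even for smooth positive targets. Lemma 1 alone does not imply this, because the modulus of a holomorphic function need not be analytic on the boundary. The proof also uses the backward evolution.

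**Theorem 7 (Analytic weights).** *Let $f\in C^\infty(\Omega)$ be independent of $\lambda$, and let $\rho_1,\dots,\rho_r$ be linearly independent, real, continuous functions. Suppose a potential satisfies*

$$
|(U_\lambda f)(x)|^2=\sum_{j=1}^rw_j(\lambda)\rho_j(x)>0\qquad(x\in\Omega,\ \lambda\in I).
$$

*Then every $w_j$ is real analytic in the interior of $I$.*

*Proof.* Fix an interior point $\lambda_0$. For $\operatorname{Im}\lambda\ge0$, $\lambda\ne0$, put $v_\lambda=\overline{U_{\bar\lambda}f}$. By Lemma 1 and Sobolev embedding, this family is continuous with values in $C(\Omega)$, and holomorphic for $\operatorname{Im}\lambda>0$.

The function $v_{\lambda_0}$ has no zeros. Hence $v_\lambda$ has no zeros for $\lambda$ in a small closed upper half-disc centred at $\lambda_0$. The vectors

$$
z_j(\lambda)=U_{\bar\lambda}^{\,*}\big(\rho_j/v_\lambda\big)\in L^2(\Omega)
$$

are continuous on this half-disc and holomorphic inside it.

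For real $\lambda$, the hypothesis says that $U_\lambda f=\sum_jw_j\rho_j/v_\lambda$. Applying $U_\lambda^*=U_\lambda^{-1}$ gives

$$
f=\sum_jw_j(\lambda)z_j(\lambda). \tag{S3}
$$

The vectors $z_j(\lambda_0)$ are linearly independent. After shrinking the half-disc, the matrix $Z_{ij}(\lambda)=\langle z_i(\lambda_0),z_j(\lambda)\rangle$ is therefore invertible. Equation (S3) yields

$$
w(\lambda)=Z(\lambda)^{-1}\big(\langle z_i(\lambda_0),f\rangle\big)_{i=1}^r .
$$

The right-hand side is holomorphic in the open half-disc, continuous up to its diameter, and real on the diameter. By Schwarz reflection, it is analytic at $\lambda_0$. ∎

**Corollary 8 (Unreachable targets).** *Among smooth positive conditional densities $\rho(x\mid\lambda)$, there is a $C^\infty$-dense set that no potential realizes exactly from a smooth, wavelength-independent input.*

*Proof.* Truncate the Fourier series in $x$ at high order. This preserves normalization and positivity. Add $w(\lambda)\cos Nx_1$, where $N$ exceeds the truncation order and $w\not\equiv0$ is a small smooth bump supported in the interior of $I$. Theorem 7 excludes the resulting target. ∎

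## Supplementary Note 4. The sum rule

This note bounds the transfer from low to high spatial frequencies, integrated over wavelength. From here on, $d=1$.

Let $J=-\frac12\partial_x^2$ and $e_k=e^{ikx}/\sqrt{2\pi}$. Let $P_K$ be the orthogonal projection onto the modes $|k|\le K$.

### 4.1 Energy gained by a Fermi sea

For a smooth real $v$ with zero mean, define

$$
G_K(v)=\operatorname{Tr}(P_KJ)-\big(\text{sum of the lowest }2K+1\text{ eigenvalues of }J-v\big).
$$

Since $\operatorname{Tr}(P_Kv)=0$, the variational principle gives $G_K(v)\ge0$.

The next lemma is a periodic version of the positive-density Lieb–Thirring inequality of Frank, Lewin, Lieb and Seiringer¹¹. We use their block decomposition and Rumin's argument¹². Averaging over $K$ removes the logarithmic singularity that occurs in one dimension.

**Lemma 9 (Averaged energy gain).** *For every integer $N\ge1$,*

$$
\sum_{K=N}^{2N-1}G_K(v)\le\frac{56}{\pi}\|v\|^2 .
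$$

*Proof.* Fix $K$, and put $P=P_K$, $Q=1-P$, $\kappa=K+\frac12$ and $\Lambda=|J-\kappa^2/2|$. Let $\Pi$ project onto $2K+1$ lowest eigenfunctions of $J-v$. The finite-rank operators

$$
\gamma_+=Q\Pi Q,\qquad\gamma_-=P-P\Pi P
$$

lie between $0$ and $1$. Since $\operatorname{Tr}(\Pi-P)=0$,

$$
\mathcal T:=\operatorname{Tr}J(\Pi-P)=\operatorname{Tr}\Lambda\gamma_++\operatorname{Tr}\Lambda\gamma_- .
$$

We split the energy gain as

$$
G_K(v)=\Big[\operatorname{Tr}v(\gamma_+-\gamma_-)-\tfrac12\mathcal T\Big]+\Big[2\operatorname{Re}\operatorname{Tr}(vP\Pi Q)-\tfrac12\mathcal T\Big]. \tag{S4}
$$

*Diagonal blocks.* The eigenvalue of $\Lambda$ on $e_k$ is at least $\frac\kappa2\big||k|-\kappa\big|$. The quantity $\big||k|-\kappa\big|$ takes each of the values $\frac12,\frac32,\dots$ at most four times. Hence at most $16s/\kappa$ modes satisfy $\Lambda\le s$.

Write either block as $\gamma=\sum_in_i|u_i\rangle\langle u_i|$, with orthonormal $u_i$ and $0\le n_i\le1$. Put $\varrho=\sum_in_i|u_i|^2$. Bessel's inequality gives

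$$
\sum_i|(\mathbf 1_{\Lambda\le s}u_i)(x)|^2\le\frac{8s}{\pi\kappa}.
$$

By the triangle inequality in $\ell^2$,

$$
\begin{aligned}
\operatorname{Tr}\Lambda\gamma
&=\int_0^\infty\sum_in_i\|\mathbf 1_{\Lambda>s}u_i\|^2\,ds\\
&\ge\int_\Omega\int_0^\infty\Big(\sqrt\varrho-\sqrt{\tfrac{8s}{\pi\kappa}}\Big)_+^2\,ds\,dx
=\frac{\pi\kappa}{48}\int_\Omega\varrho^2\,dx .
\end{aligned}
$$

Completing the square gives $|\operatorname{Tr}v\gamma|-\frac12\operatorname{Tr}\Lambda\gamma\le24\|v\|^2/(\pi\kappa)$. There are two blocks and $N$ values of $K$, each with $\kappa>N$. The first brackets in (S4) therefore sum to at most $48\|v\|^2/\pi$.

*Off-diagonal blocks.* Since $\Pi^2=\Pi$, we have $\sum_{m\ne k}|\Pi_{km}|^2=\Pi_{kk}(1-\Pi_{kk})$. This is at most both $\Pi_{kk}$ and $1-\Pi_{kk}$. Consequently

$$
\mathcal T\ge\sum_{|k|\le K<|m|}\tfrac12(m^2-k^2)|\Pi_{km}|^2 .
$$

Write $v_{m-k}=\langle e_m,ve_k\rangle$, so that $\sum_j|v_j|^2=\|v\|^2/(2\pi)$. Completing the square bounds the second bracket in (S4) by

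$$
\sum_{|k|\le K<|m|}\frac{4|v_{m-k}|^2}{m^2-k^2}.
$$

In the sum over $N\le K<2N$, a pair $(k,m)$ occurs at most $|m|-|k|$ times. It occurs only if $|k|<2N$ and $|m|>N$. The total is therefore at most

$$
\frac4N\sum_{|k|<2N}\sum_m|v_{m-k}|^2\le\frac8\pi\|v\|^2 .
$$

Adding the two contributions proves the lemma. ∎

### 4.2 From complex to real wavelengths

The next proof integrates the logarithm of a transmission determinant. This idea underlies the Bode–Fano bounds⁷ and the trace formulas of inverse scattering¹³. The factor $1/\lambda$ in equation (1) is singular at the origin, so we work in a quadrant that avoids it. Lemma 9 controls the additional boundary.

**Theorem 10 (Sum rule).** *For every $T>0$, every potential $V$, every $c>0$ and every integer $N\ge1$,*

$$
\int_c^\infty(\lambda-c)\,\big\|(1-P_{2N-1})U_\lambda P_N\big\|_{\rm HS}^2\,d\lambda\le\frac{28\,\mathcal E(V)}{cN},
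$$

*where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.*

*Proof.* Subtract the spatial mean of $V$ at each time. For real $\lambda$ this changes only a global phase, and it does not increase $\mathcal E$. Fix $K$ with $N\le K<2N$.

*Step 1: the determinant.* In the antisymmetric space of $2K+1$ particles, let $\Psi_0=e_{-K}\wedge\dots\wedge e_K$ be the normalized Fermi sea. Define

$$
\mathcal J=\sum_iJ_i-\operatorname{Tr}(P_KJ),\qquad\mathcal V(t)=\sum_iV(x_i,t).
$$

Then $\mathcal J\Psi_0=0$ and $\langle\Psi_0,\mathcal V\Psi_0\rangle=0$. On the orthogonal complement of $\Psi_0$, we have $\mathcal J\ge\frac12$.

Let $\Psi_\lambda$ solve $i\partial_t\Psi_\lambda=(\lambda\mathcal J+\mathcal V/\lambda)\Psi_\lambda$ with initial state $\Psi_0$. Up to a scalar factor, it is the wedge product of the one-particle solutions. Thus

$$
F_K(\lambda):=\langle\Psi_0,\Psi_\lambda(T)\rangle=e^{i\lambda T\operatorname{Tr}(P_KJ)}\det(P_KU_\lambda P_K),
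$$

with the determinant taken on the range of $P_K$. By Lemma 1, $F_K$ is holomorphic in the quadrant

$$
\mathcal Q=\{\operatorname{Re}\lambda>c,\ \operatorname{Im}\lambda<0\}
$$

and continuous on its closure.

*Step 2: real wavelengths.* For real $\lambda$, let $s_i\le1$ be the singular values of $P_KU_\lambda P_K$ on the range of $P_K$. By unitarity,

$$
\begin{aligned}
\|(1-P_{2N-1})U_\lambda P_N\|_{\rm HS}^2&\le\|(1-P_K)U_\lambda P_K\|_{\rm HS}^2\\
&=\sum_i(1-s_i^2)\le-2\log|F_K(\lambda)|.
\end{aligned}\tag{S5}
$$

*Step 3: complex wavelengths.* Put $y=-\operatorname{Im}\lambda\ge0$. The lowest eigenvalue of $\mathcal J-\mathcal V/|\lambda|^2$ is $-G_K(V/|\lambda|^2)$. Hence

$$
\frac d{dt}\|\Psi_\lambda\|^2=-2y\big\langle\Psi_\lambda,(\mathcal J-\mathcal V/|\lambda|^2)\Psi_\lambda\big\rangle\le2y\,G_K\big(V(t)/|\lambda|^2\big)\|\Psi_\lambda\|^2 .
$$

It follows that

$$
\log|F_K(\lambda)|\le h_K(\lambda):=y\int_0^TG_K\big(V(t)/|\lambda|^2\big)\,dt .
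$$

Each $h_K$ is nonnegative, and Lemma 9 gives

$$
\sum_{K=N}^{2N-1}h_K(\lambda)\le\frac{56}\pi\,\frac{y}{|\lambda|^4}\,\mathcal E(V). \tag{S6}
$$

In particular, $F_K$ and $\sup_t\|\Psi_\lambda(t)\|$ are bounded on $\mathcal Q$.

*Step 4: behaviour at infinity.* Let $\Psi_\lambda^\perp$ be the component orthogonal to $\Psi_0$. In this step, constants may depend on $K$, $V$, $T$ and $c$. The gap of $\mathcal J$ and Duhamel's formula give

$$
\|\Psi_\lambda^\perp(t)\|\le\frac C{|\lambda|}\int_0^te^{-y(t-s)/2}\,ds\le\frac{2C}{y|\lambda|}.
$$

Moreover, $i\partial_t\langle\Psi_0,\Psi_\lambda\rangle=\lambda^{-1}\langle\Psi_0,\mathcal V\Psi_\lambda^\perp\rangle$. Therefore

$$
|F_K(\lambda)-1|\le\frac{C'}{y|\lambda|^2}. \tag{S7}
$$

*Step 5: comparing the two boundaries.* The map $\zeta=(\lambda-c)^2$ sends $\mathcal Q$ onto the lower half-plane. There, $\Phi(\zeta)=F_K(\lambda)$ is bounded, holomorphic and continuous up to the boundary. The Poisson–Jensen inequality at $\zeta=-iR$ reads

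$$
\pi R\log|\Phi(-iR)|\le\int_{\mathbb R}\frac{R^2}{s^2+R^2}\log|\Phi(s)|\,ds .
$$

By (S7), the left-hand side is $O(R^{-1/2})$ as $R\to\infty$. For $s>0$ we have $\log|\Phi(s)|\le0$. For $s=-y^2$ we have $\log|\Phi(s)|\le h_K(c-iy)$. Letting $R\to\infty$ and using monotone convergence gives

$$
\int_c^\infty(\lambda-c)\big(-\log|F_K(\lambda)|\big)\,d\lambda\le\int_0^\infty y\,h_K(c-iy)\,dy .
$$

Sum over $K$. By (S6), the right-hand sides add up to at most

$$
\frac{56}\pi\,\mathcal E(V)\int_0^\infty\frac{y^2\,dy}{(c^2+y^2)^2}=\frac{14\,\mathcal E(V)}c .
$$

Applying (S5) to each of the $N$ left-hand sides proves the theorem. ∎

## Supplementary Note 5. The cost of resolution

This note applies the sum rule to spatial and spectral resolution, and shows that the spatial bound has the correct order.

### 5.1 Spatial resolution

Fix a continuous family of unit inputs $f_\lambda$. Let $\mathcal E_{\min}(\ell)$ be the infimum of $\mathcal E(V)$ over potentials with the following property: for every $\lambda\in I$, there is a set $A_\lambda$ of measure at most $\ell$ such that

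$$
\int_{A_\lambda}|U_\lambda f_\lambda|^2\,dx\ge\tfrac34 .
$$

**Theorem 11 (Sharp order of the cost).** *There is $\ell_0>0$, depending only on the input family, such that for every $T>0$,*

$$
\mathcal E_{\min}(\ell)\ge\frac{ab(b-a)}{3024\,\ell}\qquad(0<\ell\le\ell_0).
$$

*Conversely, for each fixed $T$, $\mathcal E_{\min}(\ell)=O(1/\ell)$ as $\ell\to0$. This upper bound is attained with the same arc $A_\lambda$ for all wavelengths.*

*Proof of the lower bound.* Put $N=\lceil1/(3\ell)\rceil$ and $P=P_{2N-1}$. For small $\ell$ we have $2N\ell/\pi\le\frac14$. By compactness, we also have $\|(1-P_N)f_\lambda\|\le0.03$ for all $\lambda$.

Let $\psi=U_\lambda f_\lambda$. The range of $P$ contains fewer than $4N$ modes, so $\|P\psi\|_\infty^2\le2N/\pi$. Hence $\|\mathbf 1_{A_\lambda}P\psi\|\le\frac12$, and

$$
\|(1-P)U_\lambda P_N\|_{\rm HS}\ge\|(1-P)\psi\|-0.03\ge\tfrac{\sqrt3}2-\tfrac12-0.03>\tfrac13 .
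$$

Apply Theorem 10 with $c=a/2$. Since $\int_a^b(\lambda-a/2)\,d\lambda=b(b-a)/2$, we obtain

$$
\frac{b(b-a)}{18}\le\frac{56\,\mathcal E(V)}{aN}.
$$

The bound follows from $N\ge1/(3\ell)$.

*Proof of the upper bound.* On $[T/2,T]$ we use a contracting harmonic trap, of the kind used in shortcuts to adiabaticity¹⁴. Take $0<\nu\le\min(1,1/T)$ and $0<\delta\le\sqrt{\nu T/2}$. Define

$$
s(t)^2=\delta^2+\nu(T-t),\qquad V_0=\frac{(1+\nu^2/4)\,x^2}{2s^4}.
$$

Direct substitution shows that, for every $\lambda$, the normalized Gaussian

$$
\phi_\lambda=(\pi\lambda s^2)^{-1/4}\exp\Big(-\frac{(1+i\nu/2)\,x^2}{2\lambda s^2}-\frac i2\int_{T/2}^ts(\tau)^{-2}\,d\tau\Big)
$$

solves equation (1) on $\mathbb R$ with potential $V_0$.

Let $0\le\chi\le1$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. Identify $\Omega$ with $[-\pi,\pi)$. For a constant $R_0\ge1$, set

$$
V=\chi(x)\,\chi\Big(\frac{x}{Rs}\Big)V_0,\qquad R(t)=R_0\,(s/\delta)^{1/10}.
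$$

The residual of $\chi(x)\phi_\lambda$ is

$$
\lambda^{-1}\chi\,(V_0-V)\phi_\lambda+\lambda\chi'\partial_x\phi_\lambda+\tfrac\lambda2\chi''\phi_\lambda .
$$

It vanishes for $|x|<\min(1,Rs)$. Gaussian tail bounds show that its norm is at most $Cs^{-2}(e^{-c_1/s^2}+e^{-c_1R^2})$, where $C,c_1>0$ depend only on $I$. Since $|dt|=2s\,|ds|/\nu$, the error in (S1) is at most

$$
\frac {2C}\nu\left[\int_0^{\sqrt{\nu T}}e^{-c_1/s^2}\frac{ds}s+\int_1^\infty e^{-c_1R_0^2u^{1/5}}\frac{du}u\right].
$$

Choose $\nu$ small and then $R_0$ large. This makes both the error and $\sup_t\|(1-\chi)\phi_\lambda\|$ less than $0.01$, uniformly in $\delta$ and $\lambda$.

We have $\int V^2dx\le13R^5s^{-3}$. The cost of this stage is therefore at most

$$
\frac{26R_0^5}{\nu}\int_\delta^\infty(s/\delta)^{1/2}s^{-2}\,ds=\frac{52R_0^5}{\nu\delta}.
$$

It remains to prepare the state at time $T/2$. As $\delta\to0$, the states $\chi\phi_\lambda(T/2)$ converge uniformly in $\lambda$. Apply Theorem 4 on $[0,T/2]$ to their normalized limit. For all small $\delta$, this prepares $\chi\phi_\lambda(T/2)$ to within $0.03$, up to a global phase. The cost of the preparation is independent of $\delta$.

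Join the two stages smoothly by cutting off the potential in a short interval around $T/2$. This does not increase the cost, and by (S1) it can be done with error at most $0.01$.

Finally, $|\phi_\lambda(T)|^2$ has variance $\lambda\delta^2/2$. Take $\delta=\ell/(10\sqrt b)$. By Chebyshev's inequality, the arc $[-\ell/2,\ell/2]$ carries at least $0.98$ of its mass. The true solution has mass at least $(\sqrt{0.98}-0.05)^2>\frac34$ on that arc. ∎

The lower bound also applies in the metric of ref. 1. If every output lies within $W_2$-distance $\epsilon$ of a point mass at some $x(\lambda)$, Chebyshev's inequality allows $\ell=4\epsilon$. For small $\epsilon$, every deterministic conditional therefore costs at least $ab(b-a)/(12096\,\epsilon)$.

**Remark 12 (One wavelength).** No bound independent of $T$ holds at a single wavelength, as standard resonant driving shows. Take the input $e_0$. Let $g$ be a unit, mean-zero trigonometric polynomial with more than $\frac34$ of its mass on the chosen arc. For $T$ a multiple of $4\pi/\lambda$, put

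$$
V=\frac{\lambda\pi\sqrt{2\pi}}T\operatorname{Re}\big(e^{-i\lambda tJ}g\big).
$$

In the interaction picture, the Hamiltonian is $\pi/(2T)$ times a periodic bounded operator. For $m\ne0$, the resonance condition $(k+m)^2-k^2=m^2$ forces $k=0$. The time average of this operator is thus $|g\rangle\langle e_0|+|e_0\rangle\langle g|$. One integration by parts in Duhamel's formula gives $U_\lambda e_0=-ig+O(1/T)$, whereas $\mathcal E(V)=O(1/T)$.

### 5.2 Spectral resolution

High spatial frequencies can make the output vary rapidly with $\lambda$, and a bound on $\sup|V|$ does not by itself exclude them. The sum rule supplies the missing control.

**Corollary 13 (Alternating outputs).** *Fix $I$, $T$ and a unit input $f\in H^1(\Omega)$. Divide $I$ into $n\ge2$ equal sub-bands, and let $A\subset\Omega$ be measurable. Suppose that the probability of detection in $A$ is alternately at least $\frac34$ and at most $\frac14$ on the middle halves of consecutive sub-bands. Then*

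$$
1+\sup|V|\ge c_2\,n^{1/8},
$$

*where $c_2>0$ depends only on $I$, $T$ and $f$.*

*Proof.* Put $M=1+\sup|V|$ and $P=P_{2N-1}$, with $N$ to be chosen. Apply Theorem 10 on each interval $[0,t]$, with $c=a/2$. Since $\mathcal E\le2\pi TM^2$ and $\|(1-P_N)f\|\le\|f'\|/N$,

$$
\|(1-P)U_\lambda(t)f\|_{L^2(I\times\Omega)}\le CMN^{-1/2}.
$$

Let $\phi_\lambda$ solve the truncated equation $i\partial_t\phi_\lambda=P(\lambda J+V/\lambda)P\phi_\lambda$ with initial state $Pf$. Duhamel's formula gives

$$
\|U_\lambda f-\phi_\lambda(T)\|_{L^2(I\times\Omega)}\le CM^2N^{-1/2},\qquad\|\partial_\lambda\phi_\lambda(T)\|\le C(N^2+M).
$$

Shifting $\lambda$ by $|I|/n$ changes the true detection probability by at least $\frac12$ on a set of measure at least $|I|/4$. Comparing with the truncated solution in $L^2(d\lambda)$ gives

$$
\tfrac14\sqrt{|I|}\le CM^2N^{-1/2}+C(N^2+M)/n .
$$

Take $N=\lceil C'M^4\rceil$, with $C'$ large enough to absorb the first term. Then $n\le C''M^8$. ∎

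To apply this to Corollary 6, take $q=2$. Let $y_1,\dots,y_{D-1}$ be independent fair bits, and let $y_D=y_{D-1}$. The required outputs alternate across the $2^{D-1}$ sub-bands in the upper half of $I$. Reproducing each conditional to within $\frac14$ therefore requires $1+\sup|V|\ge c_2\,2^{(D-1)/8}$.
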